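\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\weakly}{\xrightarrow{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\est}{\hat{\Psi}_n}
\newcommand{\subest}{\hat{\Psi}^*_{(m,b)}}
\newcommand{\data}{\mathcal{D}_n}
\newcommand{\csint}{\mathcal{I}_{(m,n,B)}}
\newcommand{\estimand}{\Psi(P)}

\newtheorem{theorem}{Theorem}

\title{A short proof of the validity of cheap subsampling bootstrap
confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The cheap subsampling bootstrap builds a confidence interval from a
  fixed number of subsamples drawn without replacement. Ohlendorff,
  Munch, S{\o}rensen and Gerds proved that its coverage tends to the
  nominal level for every asymptotically linear estimator. Their proof
  rests on Wu's central limit theorem for subsample estimates given
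  the data. We prove the same theorem, under the same assumptions, in
  about a page and without any conditional or finite-population limit
  theorem. H\'ajek's coupling replaces membership in the subsamples by
  independent coin flips. The estimation error and all the subsample
  deviations then form, up to a negligible term, a single sum of
  independent and identically distributed vectors whose covariance is
  a multiple of the identity. The textbook proof of the central limit
  theorem applies to this sum.
\end{abstract}

{\it Keywords:} asymptotic linearity; bootstrap; coupling; subsampling.

\section{Introduction}

Resampling is costly when an estimator takes long to compute. The
cheap bootstrap of \citet{lam2022} reduces the cost by pairing a
fixed number \(B\) of resamples with a quantile of the
\(t\)-distribution. \citet{ohlendorff2025} adapted it to subsamples
of \(m\) out of \(n\) observations drawn without replacement, so that
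no duplicates interfere with cross-validation. Their main theorem says
that the resulting interval has asymptotically exact coverage whenever
the estimator is asymptotically linear, \(m\to\infty\), and \(m/n\)
stays below some constant \(c<1\). In this article, we give a simpler
proof of that theorem.

The proof of \citet{ohlendorff2025} conditions on the data. It quotes
from \citet{wu1990} that one subsample estimate is conditionally
asymptotically normal, and then follows \citet{lam2022} to combine
\(B\) such conditional limits with the limit of the full-sample
estimator. The main difficulty lies in the quoted result, which is a
central limit theorem for dependent draws from a random finite
population. Coverage, however, is an unconditional probability, and we
never need to hold the data fixed. We attach to each observation \(B\)
independent coin flips, which nearly determine the subsamples it
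belongs to. The observations together with their coins are independent
and identically distributed, and one characteristic function yields
both the normality and the independence that the \(t\)-distribution
requires.

The tools are not ours. The coupling of simple random sampling with
coin flips is due to \citet{hajek1960}, who used it to prove the
finite-population central limit theorem. For half-samples,
\citet{yadlowsky2021} and \citet{ritzwoller2024} use that a subsample
inherits asymptotic linearity and compare subsample membership with
independent coin flips, in order to approximate the resampling
distribution given the data. These arguments are the closest
precedents of our first step. The final passage from joint normality
to the \(t\)-interval is that of \citet{lam2022}. Our contribution is
to apply the coupling to all \(B\) subsamples and the full sample at
once, with the data left random, so that the intermediate limit
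theorems are no longer needed.

Other intervals based on few evaluations of an estimator have been
studied recently. \citet{li2026} obtain a \(t\)-limit for the
\(V\)-fold jackknife under asymptotic linearity. There the folds are
disjoint, so the fold averages are independent from the outset.
\citet{helam2024} treat overlapping batches and a cheap bootstrap with
exchangeable weights. The latter is normalized by the limiting
variance of the weights, which for subsampling is finite only if
\(m/n\) has a positive limit. The theorem considered here allows
\(m/n\) to tend to zero or to have no limit.

Section~\ref{sec:cheap} states the theorem and shows that Wu's
conditional limit can be recovered from our argument.
Section~\ref{sec:discussion} compares the argument with the existing
approaches, and Appendix~\ref{sec:proof} contains the complete proof.

\section{Cheap subsampling bootstrap}
\label{sec:cheap}

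We keep the setting and notation of \citet{ohlendorff2025}. The data
\(\data=(O_1,\dots,O_n)\) are independent observations from a
distribution \(P\) on \(\mathbb{R}^d\), and \(\est\) estimates a real
parameter \(\estimand\). Asymptotic linearity means that
\begin{equation}
  \est-\estimand=\frac1n\sum_{j=1}^n\phi_P(O_j)+R_n(P),
  \qquad R_n(P)=o_P(n^{-1/2}),
  \label{eq:linear}
\end{equation}
where \(\phi_P(O_1)\) has mean zero and variance
\(\sigma^2\in(0,\infty)\). For \(b=1,\dots,B\), draw \(m<n\) indices
from \(\{1,\dots,n\}\) uniformly without replacement, independently
over \(b\) and independently of the data, and let \(\subest\) be the
estimator computed from the corresponding observations. Write
\(t_{B,1-\alpha/2}\) for the \(1-\alpha/2\) quantile of Student's
distribution with \(B\) degrees of freedom. The cheap subsampling
confidence interval \(\csint\) is the open interval with endpoints
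\begin{equation*}
  \est\pm t_{B,1-\alpha/2}\sqrt{\frac{m}{n-m}}\,S,
  \qquad\text{where}\qquad
  S=\Bigg(\frac1B\sum_{b=1}^B\big(\subest-\est\big)^2\Bigg)^{1/2}.
\end{equation*}
Probabilities and expectations refer to both the data and the
subsampling.

\begin{theorem}[\citealp{ohlendorff2025}]
  \label{thm:validity}
  Fix \(B\geq1\) and \(\alpha\in(0,1)\), and suppose that
  \eqref{eq:linear} holds. Let \(m=m(n)\to\infty\) with \(m/n\leq c\)
  for some constant \(c<1\). Then
  \(P(\estimand\in\csint)\to1-\alpha\) as \(n\to\infty\).
\end{theorem}

\begin{proof}
  See Appendix~\ref{sec:proof}.
\end{proof}

The proof concerns the vector \(X=(X_0,\dots,X_B)\) with coordinates
\begin{equation*}
  X_0=\sqrt n\,\big(\est-\estimand\big),\qquad
  X_b=\sqrt{\frac{mn}{n-m}}\,\big(\subest-\est\big),
  \quad b=1,\dots,B.
\end{equation*}
It shows directly that
\begin{equation}
  X\weakly(Z_0,\dots,Z_B),\qquad
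  Z_0,\dots,Z_B\ \text{independent}\ \mathcal{N}(0,\sigma^2).
  \label{eq:joint}
\end{equation}

The result of \citet{wu1990} from which the original proof starts is
now a consequence, by an argument of \citet{hoeffding1952}; see also
\citet{bucher2019}. Let \(F_n(x)=P(X_1\leq x\mid\data)\) and
\(F(x)=P(Z_1\leq x)\). Since \(X_1\) and \(X_2\) are independent and
identically distributed given the data, \eqref{eq:joint} with \(B=2\)
gives \(\E[F_n(x)]\to F(x)\) and
\(\E[F_n(x)^2]=P(X_1\leq x,X_2\leq x)\to F(x)^2\). Hence
\(F_n(x)\to F(x)\) in probability for each \(x\). As \(F_n\) is a
distribution function and \(F\) is a continuous one,
\(\sup_x|F_n(x)-F(x)|\to0\) in probability. This observation plays no
part in the proof of Theorem~\ref{thm:validity}.

\section{Discussion}
\label{sec:discussion}

We proved Theorem~\ref{thm:validity} from the variance of a binomial
count and the second-order expansion of a characteristic function. To
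see what is saved, consider the conditional route written out in full.
It needs a finite-population central limit theorem
\citep{erdos1959,hajek1960}, a check that the realized values
\(\phi_P(O_j)\) satisfy its Lindeberg-type condition, convergence of
their empirical variance, and conditional control of the remainder.
The citation of \citet{wu1990} stands for these four steps. One then
needs the ordinary central limit theorem for \(\est\) and Lam's
argument to join the limits. Our proof keeps only the coupling from
H\'ajek's proof, and its error is found in one line because the
\(\phi_P(O_j)\) remain independent and centered. A single limit
computation replaces the others.

A second possible route conditions on the subsample indices.
Conditioning on the resampling is well established for permutation
tests \citep{lehmann2005,chung2013} and for the bootstrap of the mean
\citep{csorgo2012}, and \citet{dale2026} give a related joint normal
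limit for asymptotically linear statistics on overlapping subsets.
Applied to Theorem~\ref{thm:validity}, this route would also avoid
Wu's theorem. It leads, however, to summands that are not identically
distributed and to a random covariance matrix. One must show that the
pairwise overlaps of the subsamples concentrate, apply a weighted
central limit theorem, and then remove the conditioning. With coin
flips the summands are identically distributed and the covariance
matrix of their sum is exactly \(\sigma^2\) times the identity for
every \(n\), so overlaps never enter.

The simplification costs no generality. We use no moment beyond the
second, no rate for the remainder beyond \eqref{eq:linear}, and no
symmetry or differentiability of the estimator. The subsample size may
grow arbitrarily slowly, and no case distinction according to the
behavior of \(m/n\) is needed.

\appendix

\section{Proof of Theorem 1}
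\label{sec:proof}

Put \(p=m/n\) and \(\xi_j=\phi_P(O_j)\). Since \(\xi_1\) has mean zero
and variance \(\sigma^2\), its characteristic function has the Taylor
expansion
\begin{equation}
  f(u)=\E\big[e^{iu\xi_1}\big]=1-\tfrac12\sigma^2u^2+u^2r(u),
  \qquad \lim_{u\to0}r(u)=r(0)=0.
  \label{eq:taylor}
\end{equation}
Beyond this we use only Slutsky's lemma, the portmanteau theorem, and
L\'evy's theorem that random vectors converge in distribution if their
characteristic functions converge pointwise to that of the limit
\citep[Chapter~2]{vaart1998}.

\paragraph{Step 1: Replace the subsamples by coin flips.}
Let \(U=(U_{bj})_{b\leq B,\,j\leq n}\) be independent uniform
variables on \((0,1)\), independent of the data. We may generate
subsample \(b\) by sorting the indices \(j\) by increasing \(U_{bj}\)
and taking the first \(m\). Call this index set \(J_b\), and define
the coin flips \(\varepsilon_{bj}=1\{U_{bj}\leq p\}\). Their sum
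\(N_b=\sum_j\varepsilon_{bj}\) is binomial with mean \(m\) and
variance at most \(m\). The set \(\{j:\varepsilon_{bj}=1\}\) consists
of the first \(N_b\) indices in the same order, so it differs from
\(J_b\) in exactly \(|N_b-m|\) indices. Given \(U\), the \(\xi_j\) are
independent and centered, and therefore
\begin{equation*}
  \E\Bigg[\bigg(\sum_{j\in J_b}\xi_j
    -\sum_{j=1}^n\varepsilon_{bj}\xi_j\bigg)^2\Bigg]
  =\sigma^2\,\E|N_b-m|\leq\sigma^2\sqrt m=o(m).
\end{equation*}
Thus the two sums differ by \(o_P(\sqrt m)\). Given \(U\), subsample
\(b\) consists of \(m\) independent observations from \(P\). Its
remainder in \eqref{eq:linear} therefore has the law of \(R_m(P)\) and
is \(o_P(m^{-1/2})\). So is \(R_n(P)\), because \(m\leq n\). It
follows that
\begin{equation*}
  m\big(\subest-\estimand\big)
    =\sum_{j=1}^n\varepsilon_{bj}\xi_j+o_P(\sqrt m),
  \qquad
  m\big(\est-\estimand\big)=\sum_{j=1}^np\,\xi_j+o_P(\sqrt m).
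\end{equation*}
Subtract and divide by \(\sqrt{m(1-p)}\), which is at least
\(\sqrt{m(1-c)}\). The left side becomes \(X_b\) and the error becomes
\(o_P(1)\). Together with \eqref{eq:linear} for \(X_0\), this gives
\begin{equation}
  X=\sum_{j=1}^n\xi_jW_j+o_P(1),\qquad
  W_j=\Bigg(\frac1{\sqrt n},\
    \frac{\varepsilon_{1j}-p}{\sqrt{m(1-p)}},\ \dots,\
    \frac{\varepsilon_{Bj}-p}{\sqrt{m(1-p)}}\Bigg).
  \label{eq:sum}
\end{equation}

\paragraph{Step 2: Compute the characteristic function.}
The vectors \(W_1,\dots,W_n\) are independent, identically distributed
and independent of the data. The first coordinate of \(W_1\) is the
constant \(1/\sqrt n\), and the others are independent with mean zero
and variance \(p/m=1/n\). All coordinates are at most
\(1/\sqrt{m(1-c)}\) in absolute value. For fixed
\(s\in\mathbb{R}^{B+1}\), the inner product \(V=s\cdot W_1\) thus
satisfies
\begin{equation*}
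  \E[V^2]=\frac{\|s\|^2}{n},\qquad
  |V|\leq\delta_n:=\frac{|s_0|+\dots+|s_B|}{\sqrt{m(1-c)}}\to0.
\end{equation*}
Hence \(|\E[V^2r(V)]|\leq\E[V^2]\sup_{|u|\leq\delta_n}|r(u)|=o(1/n)\),
and \eqref{eq:taylor} yields
\begin{equation*}
  \E\Bigg[\exp\bigg(i\,s\cdot\sum_{j=1}^n\xi_jW_j\bigg)\Bigg]
  =\big(\E[f(V)]\big)^n
  =\bigg(1-\frac{\sigma^2\|s\|^2}{2n}+o\Big(\frac1n\Big)\bigg)^n
  \to e^{-\sigma^2\|s\|^2/2}.
\end{equation*}
By L\'evy's theorem, \eqref{eq:sum} and Slutsky's lemma, this proves
\eqref{eq:joint}.

\paragraph{Step 3: Read off the coverage.}
By the definition of the interval, \(\estimand\in\csint\) if and only
if \(|X_0|<t_{B,1-\alpha/2}\,(B^{-1}\sum_{b=1}^BX_b^2)^{1/2}\). The
boundary of the set defined by this inequality has Lebesgue measure
zero in \(\mathbb{R}^{B+1}\), and \(\sigma^2>0\). So \eqref{eq:joint}
and the portmanteau theorem give
\begin{equation*}
  P\big(\estimand\in\csint\big)\to
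  P\Bigg(\bigg|\frac{Z_0}{(B^{-1}\sum_{b=1}^BZ_b^2)^{1/2}}\bigg|
    <t_{B,1-\alpha/2}\Bigg)=1-\alpha,
\end{equation*}
since the ratio has Student's distribution with \(B\) degrees of
freedom. \qed

\end{document}
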